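# The limits of the generalized optimized gradient method for decreasing the gradient of smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far Kim and Fessler's gradient bounds for the generalized optimized gradient method (GOGM) can be improved by a sharper analysis or by better weights. The criterion is the smallest gradient norm at the $N+1$ query points, for $L$-smooth convex functions in unrestricted dimension with initial distance at most $R$. For every fixed admissible weight sequence, their bound is shown to be exact up to an additive term $26(N+1)$ in its denominator. Consequently, the asymptotic constant $\sqrt6$ of OGM-OG in the rate $LR/N^{1.5}$ is optimal for fixed weights, and $2\sqrt3$ is optimal for fixed weights that do not depend on $N$. Adaptive weights do strictly better: the optimal asymptotic constant over deterministic rules is exactly $\sqrt6-\frac13$. No choice of weights improves the exponent, because for each $N$ one function of two variables is hard for all admissible weights at once.

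## 1 Introduction

Accelerated first-order methods are usually designed to decrease the cost function. Examples are Nesterov's fast gradient method (FGM) [11] and the optimized gradient method (OGM) [2, 6]. In dual problems and in stopping tests, the gradient norm matters as well.

Kim and Fessler [7] embedded OGM in a family, called GOGM, whose members are indexed by weights $t_k$ with $t_k^2\le T_k:=t_0+\dots+t_k$. They proved

$$
\min_{0\le k\le N}\|\nabla f(x_k)\|\le\frac{LR}{2\sqrt{S_N}},\qquad S_N:=\sum_{k=0}^N(T_k-t_k^2). \tag{1.1}
$$

Tuning the weights led them to OGM-OG, with asymptotic bound $\sqrt6\,LR/N^{1.5}$. Their method OGM-$a$, with $t_k=(k+a)/a$, does not use $N$ and has constant $2\sqrt3$ when $a=4$.

Faster methods have since been found outside this family. Running FGM and then OGM-G [8] gives the rate $O(1/N^2)$ [13]. Lemniscate acceleration [9] has the optimal final-gradient bound among fixed-step methods [5]. Lower bounds for the final gradient of methods that do not know $N$, under an initial function-value condition, appear in [17, 18]. These results leave open whether the slower rate in (1.1) comes from GOGM or from its analysis.

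The closest work is by Du [3]. Following numerical evidence in [7, 16], Du proved that the Kim–Fessler bound for FGM is attained exactly for $N\ge7$. FGM corresponds to one weight sequence, and Du's construction uses identities and an algebraic seed specific to it.

This paper treats the whole family, with fixed or adaptive weights, and has three main results.

1. For every fixed weight sequence, some function in dimension at most $2N+1$ keeps all queried gradient norms at least $LR/(2\sqrt{S_N}+26(N+1))$.
2. For each $N$, a single planar function keeps all queried gradient norms at least $LR/(50(N+1)^{1.5})$, however the weights are chosen.
3. A new adaptive member of the family, OGM-AS (AS for adaptive switch), has asymptotic constant $\sqrt6-\frac13$. In unrestricted dimension, no deterministic rule based on past function values and gradients has a smaller constant.

Several ingredients come from earlier work. We use smooth convex interpolation [16], Moreau envelopes of polyhedral functions as in [3, 10], and one-sided Huber functions as in [17, 18]. Ryu [15] created angular momentum in Nesterov's differential equation by adding a one-sided term to a radial potential, in order to obtain paths of infinite length. Our planar function is a discrete version of that device that works uniformly over the weights. Sums of rotations with different frequencies are used to meet interpolation conditions in [14], for the heavy-ball flow. The analysis of OGM-AS adapts the virial theorem of classical mechanics.

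Sec. 2 defines the problem and the methods, and Sec. 3 reviews their analysis. Sec. 4 treats fixed weights and Sec. 5 treats adaptive weights. Secs. 6 and 7 discuss and summarize the results. The longer constructions are in the appendices.

## 2 Smooth convex problem and the GOGM family

### 2.1 Smooth convex problem

Let $\mathcal F_L(\mathbb R^d)$ be the class of convex functions on $\mathbb R^d$ that have an $L$-Lipschitz gradient and a minimizer $x_*$. An *instance* is such a function together with a point $x_0$ satisfying $\|x_0-x_*\|\le R$. In all proofs we normalize $L=1$, $x_*=0$ and $f(x_*)=0$. We write $n=N+1$, $(u)_+=\max\{u,0\}$ and $\hat y=y/\|y\|$.

### 2.2 The GOGM family

> **Algorithm Class GOGM**
>
> Input: $f\in\mathcal F_L(\mathbb R^d)$, $y_{-1}=z_{-1}=x_0$, $T_{-1}=0$.
>
> For $k=0,\dots,N$:
>
> - Choose $t_k\ge0$, with $t_0>0$, such that $t_k^2\le T_k:=T_{k-1}+t_k$.
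> - $x_k=(T_{k-1}y_{k-1}+t_kz_{k-1})/T_k$ and $g_k=\nabla f(x_k)$.
> - $y_k=x_k-\frac1Lg_k$ and $z_k=z_{k-1}-\frac{2t_k}Lg_k$.

This is GOGM2$'$ of [7], with the indices of $y$ and $z$ lowered by one. We also allow $t_0<1$, and $t_k=0$, which gives a plain gradient step. An admissible sequence $t=(t_k)$ is called a *schedule*.

Let $\bar t_0=1$ and $\bar t_k=\frac12+(\bar t_{k-1}^2+\frac14)^{1/2}$. The schedule $\bar t_k$ gives OGM without its modified last step, and $\bar t_k/2$ gives FGM. OGM-OG uses $\bar t_k$ for $k<\lfloor N/2\rfloor$ and $(N-k+1)/2$ afterwards.

Put $\sigma_k=T_k-t_k^2\ge0$ and $S_k=\sum_{j\le k}\sigma_j$. By induction, every schedule satisfies

$$
t_k\le\sqrt{T_k}\le\bar t_k\le k+1,\qquad \bar t_k=\tfrac k2+O(\log(k+2)),\qquad S_k\le nT_k. \tag{2.1}
$$

For a fixed schedule, let $\mathcal W_N(t)$ be the supremum of $\min_{k\le N}\|\nabla f(x_k)\|/(LR)$ over all dimensions and instances. A *deterministic rule* chooses $t_k$ as a function of $N,L,R,x_0$ and $\{f(x_j),\nabla f(x_j)\}_{j<k}$.

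## 3 Review of the worst-case analysis of GOGM

This section collects the identities used in both the upper and the lower bounds.

### 3.1 The recursion

With $Y_k=T_ky_k$, the method reads

$$
Y_k=Y_{k-1}+t_kz_{k-1}-T_kg_k,\qquad z_k=z_{k-1}-2t_kg_k. \tag{3.1}
$$

This holds for any choice of origin. Suppose $g_k=g$ for $i\le k\le j$, and let $\tau$ and $\sigma$ be the sums of $t_k$ and $\sigma_k$ over these indices. Induction gives

$$
Y_j=Y_{i-1}+\tau z_{i-1}-(\tau^2+\sigma)g,\qquad z_j=z_{i-1}-2\tau g. \tag{3.2}
$$

In general, each gradient enters $Y_k$ with a nonpositive coefficient, and (3.2) gives the sum of these coefficients. Hence

$$
y_k\in x_0-H_k\operatorname{conv}\{g_0,\dots,g_k\},\qquad H_k:=T_k+S_k/T_k\in[T_k,T_k+n]. \tag{3.3}
$$

### 3.2 Interpolation and energy

A *run* is a list $(y_k,g_k,\phi_k)_{k=0}^N$ satisfying (3.1), where the $\phi_k$ are real numbers. Add the index $*$ with $(y_*,g_*,\phi_*)=(0,0,0)$, and define

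$$
Q_{ij}=\phi_i-\phi_j-\langle g_j,y_i-y_j\rangle .
$$

The following lemma is the interpolation theorem of [16] in these variables.

**Lemma 3.1** [16]**.** *All $Q_{ij}$ are nonnegative if and only if some $f\in\mathcal F_1$ with $\min f=f(0)=0$ satisfies $\nabla f(x_k)=g_k$ and $f(x_k)=\phi_k+\frac12\|g_k\|^2$ at the points $x_k=y_k+g_k$.*

Let $\phi$ be a finite convex function with $\min\phi=\phi(0)=0$. The *run on $\phi$* is the run of GOGM on the Moreau envelope $f(x)=\min_y\{\phi(y)+\frac12\|x-y\|^2\}$. It is characterized by $g_k\in\partial\phi(y_k)$ and $\phi_k=\phi(y_k)$.

A run can be scaled by $c>0$, which multiplies its vectors by $c$ and each $\phi_k$ and $Q_{ij}$ by $c^2$. Runs with the same schedule can also be placed in orthogonal subspaces and added. The quantities $Q_{ij}$, $\|g_k\|^2$ and $\|x_0\|^2$ then add.

Let $E_k=\|z_k\|^2+4T_k\phi_k$ be the usual potential of OGM (see [1]), with $E_{-1}=\|x_0\|^2$. Substituting $t_kz_{k-1}=Y_k-Y_{k-1}+T_kg_k$ into the expansion of $\|z_k\|^2$ gives

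$$
E_k-E_{k-1}=-4\sigma_k\|g_k\|^2-4T_{k-1}Q_{k-1,k}-4t_kQ_{*k},
$$

where the middle term is absent for $k=0$. Thus, on every instance and however the weights are chosen,

$$
\|z_k\|^2+4T_k\phi_k+4\sum_{j\le k}\sigma_j\|g_j\|^2\le R^2. \tag{3.4}
$$

Since $\phi_k=Q_{k*}\ge0$, this recovers (1.1). It also gives $\|z_k\|\le R$. Then $\|y_k\|\le R$ by induction, because a gradient step is nonexpansive.

## 4 Worst-case gradient norm of GOGM with fixed weights

This section shows that (1.1) is nearly exact for every schedule, and then optimizes the schedule.

### 4.1 A lower bound for every schedule

The following theorem needs no monotonicity or regularity of the weights.

**Theorem 4.1.** *For every $N\ge1$ and every schedule,*

$$
2\sqrt{S_N}\le\frac1{\mathcal W_N(t)}\le2\sqrt{S_N}+26(N+1).
$$

*The second inequality is witnessed by an instance of dimension at most $2N+1$.*

*Proof.* The first inequality is (1.1). For the second, see Appendix A. ∎

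An additive term of order $N$ cannot be avoided. The schedule $\bar t$ has $S_N=0$, while $\|z_N-z_{N-1}\|\le2R$ gives $1/\mathcal W_N(\bar t)\ge\bar t_N$.

Whenever $S_N/N^2\to\infty$, the bound (1.1) is asymptotically exact. In particular, the constant $a\sqrt6/(2\sqrt{a-2})$ found in [7] for OGM-$a$ is exact for every $a>2$.

### 4.2 Optimizing the weights

The next lemma is used here with $m=N$, and in Sec. 5 with general $m$. For $\mu\in[0,1]$, put $\xi=(3-\mu)/4$ and

$$
I(\mu)=\begin{cases}\frac32\mu^2(1-\mu),&\mu\le\frac35,\\[2pt] \frac43\xi^3-9(2\xi-1)^3,&\mu\ge\frac35.\end{cases}
$$

**Lemma 4.2.** *Uniformly over schedules and $0\le m\le N$, with $\mu=m/N$,*

$$
4S_m+6(N-m)T_m\le (I(\mu)+o(1))N^3.
$$

*Equality holds if $t_k=\frac12\min\{k,2\xi N-k\}+o(N)$ uniformly for $k\le m$. Moreover, $I(1)=\frac16$, and*

$$
\Gamma:=\max I=\big(\sqrt6-\tfrac13\big)^{-2}
$$

*is attained at $\xi_*=9/(18-\sqrt6)\approx0.579$, that is, at $\mu_*=3-4\xi_*\approx0.685$.*

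*Proof.* The left side equals $4\sum_{k\le m}t_k(2\xi N+1-k-t_k)$. Maximize each term subject to $0\le t_k\le k/2+O(\log N)$, and pass to a Riemann integral over $[0,\mu]$. The integrand is $4\xi x-3x^2$ for $x\le\xi$ and $(2\xi-x)^2$ for $x\ge\xi$. Its integral is $I(\mu)$.

The first branch of $I$ is increasing. The second is largest where $2\xi=3\sqrt6(2\xi-1)$, which gives $\xi_*$. There $I=\frac23\xi_*^2$, and $\sqrt{3/2}/\xi_*=\sqrt6-\frac13$. ∎

**Corollary 4.3.** *As $N\to\infty$, $\inf_t\mathcal W_N(t)=(\sqrt6+o(1))N^{-1.5}$, and OGM-OG attains this asymptotic value.*

*Proof.* Lemma 4.2 gives $4S_N\le(\frac16+o(1))N^3$, with equality for OGM-OG. Apply Thm. 4.1. ∎

### 4.3 Weights that do not depend on $N$

The following corollary shows that not knowing $N$ costs exactly a factor $\sqrt2$.

**Corollary 4.4.** *Every fixed infinite schedule satisfies $\limsup_N N^{1.5}\,\mathcal W_N(t)\ge2\sqrt3$. Equality holds for FGM and for OGM-$a$ with $a=4$.*

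*Proof.* Using $\sum_{j\ge k}j^{-3}\le\frac1{2k^2}+\frac1{k^3}$ and (2.1),

$$
\sum_{k=1}^N\frac{\sigma_k}{k^3}\le O(1)+\sum_{k=1}^N\Big(\frac{t_k}{2k^2}-\frac{t_k^2}{k^3}\Big)\le O(1)+\frac{\log N}{16}.
$$

If $S_k\ge ck^3$ for all large $k$, summation by parts bounds the left side below by $3c\log N-O(1)$. Hence $\liminf S_N/N^3\le\frac1{48}$. Both named methods have $S_N\sim N^3/48$. Apply Thm. 4.1. ∎

## 5 Worst-case gradient norm of GOGM with adaptive weights

The instance in Thm. 4.1 is built from the entire schedule, so a method might escape it by reacting to what it observes. This section shows that doing so improves the constant but not the exponent.

### 5.1 One function for all schedules

For planar vectors, write $u\wedge v=u^{(1)}v^{(2)}-u^{(2)}v^{(1)}$. By (3.1), the angular momentum $J_k=Y_k\wedge z_k$ satisfies $J_{-1}=0$ and

$$
J_k-J_{k-1}=-2t_k\,Y_k\wedge g_k-T_k\,g_k\wedge z_{k-1}. \tag{5.1}
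$$

**Lemma 5.1.** *Let $s\ge10n$ and $0<\kappa\le1$. For every schedule, the run on*

$$
\psi_{s,\kappa}(y)=\|y\|+\kappa\,(y^{(1)}-2s)_+
$$

*from $x_0=(3s,4s)$ has the following properties.*

1. *$\|z_k\|^2+4\|Y_k\|\le25s^2$. In particular, $\|y_k\|<2s$ if $T_k\ge4s$.*
2. *If $T_k\le s/3$, then $y_k^{(2)}\ge3s$.*
3. *If $T_k\ge s/3$, then $J_k\ge0.16\,\kappa s^3-10\,snT_k$.*
4. *If $y_k\ne0$, then $\|g_k\|\ge1$.*

*Proof.* Property 1 follows from (3.4). Write $g_k=u_k+\kappa\zeta_k(1,0)$, where $u_k$ is a subgradient of the norm at $y_k$ and $\zeta_k\in[0,1]$. If $\zeta_k>0$, then $y_k^{(1)}\ge2s$ and so $u_k^{(1)}>0$. This gives property 4. By (3.3),

$$
y_k^{(1)}\ge3s-2(T_k+n),\qquad y_k^{(2)}\ge4s-T_k-n.
$$

This gives property 2 and shows that $\zeta_k=1$ when $T_k\le s/3$.

The first term on the right of (5.1) equals $2\kappa\zeta_kt_kT_ky_k^{(2)}$. It is never negative: by property 1, $\zeta_k>0$ forces $T_k\le25s/8$, and then $y_k^{(2)}>0$. Since $2t_jT_j\ge T_j^2-T_{j-1}^2$, the indices with $T_j\le s/3$ contribute at least $3\kappa s(s/3-n)^2\ge0.16\,\kappa s^3$. The second term in (5.1) has absolute value at most $10sT_k$. Summing proves property 3. ∎

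**Theorem 5.2.** *For every $N\ge1$ and $L,R>0$, there is an instance in $\mathbb R^2$ on which every schedule satisfies*

$$
\min_{0\le k\le N}\|\nabla f(x_k)\|\ge\frac{LR}{50(N+1)^{1.5}}.
$$

*Proof.* Take $\kappa=1$ and $s=10n^{1.5}$ in Lemma 5.1. Since $T_k\le n^2$, each index has either $y_k^{(2)}>0$ or $J_k\ge0.06s^3$. Hence $y_k\ne0$ and $\|g_k\|\ge1$, while $\|x_0\|=50n^{1.5}$. Rescale. ∎

The theorem covers randomized weights, and even weights chosen with full knowledge of $f$.

### 5.2 An adaptive method that improves on OGM-OG

Finishing an accelerated method with gradient steps goes back to Nesterov [12]. After a switch at index $m$, these steps can use only the part $4T_m\phi_m$ of the energy in (3.4). A fixed switch may occur when this part is all of the remaining energy. The following method waits until the cost is nearly at a recent minimum. The proof shows that at most about two thirds of the remaining energy can then be used.

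> **Algorithm OGM-AS** (for large $N$)
>
> Set $m_0=\lfloor\mu_*N\rfloor$, $\ell=\lceil N^{3/4}\rceil$ and $m_1=m_0+\ell\lceil N^{3/16}\rceil$.
>
> Run GOGM with $t_k=\frac12\min\{k+2,\,2\xi_*N-k\}$. Record $\phi_k=f(x_k)-\frac1{2L}\|g_k\|^2$ and $G=\min_{k\le m_0}\|g_k\|$.
>
> Let $m$ be the first index in $[m_0,m_1]$ with
> $$\phi_m\le\min_{m-\ell\le k\le m}\phi_k+N^{7/8}G^2/L, \tag{5.2}$$
> or $m=m_1$ if there is none. Use $t_k=0$ for $k>m$.

These weights are admissible. While $t_k=(k+2)/2$, we have $T_k=(k+1)(k+4)/4\ge t_k^2$. For the later indices, note that the admissible values of $t_k$ form an interval that starts at $0$ and grows with $T_{k-1}$. The method uses neither $R$ nor $f(x_*)$.

**Theorem 5.3.** *Uniformly over dimensions and instances, OGM-AS satisfies*

$$
\min_{0\le k\le N}\|\nabla f(x_k)\|\le\Big(\sqrt6-\frac13+o(1)\Big)\frac{LR}{N^{1.5}}.
$$

*Proof.* Let $R=1$. For $m_0-\ell\le k\le m$ we have $k=\mu_*N+o(N)$. On this range $t_k\asymp N$ and $\sigma_k\asymp N^2$, and $T_k\sim T:=T_m\asymp N^2$. Also $S_{m_0}\asymp N^3$, so $G^2=O(N^{-3})$ by (1.1).

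Suppose (5.2) fails throughout $[m_0,m_1]$. Starting at $m_1$, we can move back by at most $\ell$ indices and lower $\phi$ by $N^{7/8}G^2$. This can be done $\lceil N^{3/16}\rceil$ times. Hence $N^{17/16}G^2\le\phi_{m_1}=O(N^{-2})$, so $G^2=o(N^{-3})$ and the claim holds.

Now suppose (5.2) holds at $m$, and put $\Delta=\phi_m-\phi_N\le1/(4T)$. For $k>m$ we have $y_k=y_{k-1}-g_k$, so $Q_{k-1,k}\ge0$ gives

$$
\sum_{k>m}\|g_k\|^2\le\Delta,\qquad \|y_m-y_N\|\le\sqrt{N\Delta}=O(N^{-1/2}). \tag{5.3}
$$

Let $X_k=T_k(y_k-y_N)$ and $p_k=z_k-y_N$, so that $\|p_k\|\le2$. By $Q_{Nk}\ge0$ and (5.2),

$$
\langle X_k,g_k\rangle\ge T_k(\phi_k-\phi_N)\ge T\Delta-o(1),\qquad m-\ell\le k\le m. \tag{5.4}
$$

Let $Z=\max_{m-\ell\le k\le m}\|z_k\|^2$. We claim that

$$
Z\ge2T\Delta-o(1). \tag{5.5}
$$

For $k<m$, define $B_k=T_m-T_k$ and $\bar p_k=B_k^{-1}\sum_{j=k+1}^mt_jp_{j-1}$. Consider $m-\ell\le k\le m-N^{5/8}$, so that $B_k\asymp N(m-k)$ and $N^{3/2}=o(B_k)$. By (5.3), $\|X_m\|=O(N^{3/2})$. By (3.4) and Cauchy–Schwarz, $\sum_{j=k+1}^mT_j\|g_j\|=O(N^{3/2})$. Summing (3.1) therefore gives $X_k=-B_k(\bar p_k+o(1))$.

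The recursion (3.1) also gives the virial identity

$$
\langle X_m,p_m\rangle-\langle X_k,p_k\rangle=\sum_{j=k+1}^m\Big(t_j\|p_{j-1}\|^2-2t_j\langle X_j,g_j\rangle-T_j\langle g_j,p_{j-1}\rangle\Big).
$$

The weighted mean of $\|p_{j-1}\|^2$ is $\|\bar p_k\|^2$ plus the weighted variance of $z_{j-1}$, and this variance is at most $Z$. Dividing by $B_k$ and using (5.4), we obtain, uniformly in $k$,

$$
\langle\bar p_k,p_k-\bar p_k\rangle\le Z-2T\Delta+o(1).
$$

Since $\bar p_{k+1}=\bar p_k-\frac{t_{k+1}}{B_{k+1}}(p_k-\bar p_k)$, it follows that

$$
\|\bar p_{k+1}\|^2-\|\bar p_k\|^2\ge\frac{2t_{k+1}}{B_{k+1}}\big(2T\Delta-Z-o(1)\big).
$$

Over our range of $k$, the left sides sum to at most $4$, whereas $\sum t_{k+1}/B_{k+1}\asymp\log N$. This proves (5.5).

Finally, apply (3.4) at an index $k$ attaining $Z$. With $\underline g=\min_j\|g_j\|$, the estimates (5.3)–(5.5) and $\phi_N\ge0$ give

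$$
1+o(1)\ge4S_k\underline g^2+6T\Delta\ge\big(4S_k+6(N-m)T_m\big)\underline g^2.
$$

Since $S_m-S_k=o(N^3)$, Lemma 4.2 shows that the coefficient of $\underline g^2$ is $(\Gamma+o(1))N^3$. ∎

Zero weights are not essential. Replacing them by $1/N$ moves each later query by $O(R/N^2)$, by nonexpansiveness. The theorem therefore also holds within the original family of [7].

### 5.3 Optimality of OGM-AS among deterministic rules

The following theorem matches Thm. 5.3.

**Theorem 5.4.** *For every $\varepsilon'>0$ there is $C$ such that the following holds for all large $N$ and all $d\ge C\log N$. Every deterministic rule has an instance in $\mathbb R^d$ with*

$$
\min_{0\le k\le N}\|\nabla f(x_k)\|\ge\Big(\sqrt6-\frac13-\varepsilon'\Big)\frac{LR}{N^{1.5}}.
$$

The resisting oracle is a sum of two runs. Put $\omega=n^{1.5}$ and $\gamma=(\log N)^{-3}$. The first run keeps steering the iterates toward a circular orbit, on which $4T_k\phi_k$ is always two thirds of the energy. It may violate the interpolation conditions slightly, but only between indices whose values of $T$ are far apart.

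**Lemma 5.5.** *For each $\varepsilon\in(0,\frac1{20})$ there are $\beta,C>0$ such that the following holds for all large $N$. There are $x_0\in\mathbb R^2$ with $\|x_0\|^2=(\Gamma+9\varepsilon)\omega^2$ and a choice of $(g_k,\phi_k)$, depending only on $t_0,\dots,t_k$, such that for every schedule:*

1. *$\|g_k\|\ge1-C\gamma$ for all $k$.*
2. *$Q_{ij}\ge0$ if $*\in\{i,j\}$ or $|T_i-T_j|<\beta\omega$.*
3. *$Q_{ij}\ge-C\gamma\omega^2/(T_i+\omega)$ for all other pairs.*

*Proof.* See Appendix B. ∎

The second run has room to spare on exactly those pairs.

**Lemma 5.6.** *For each $\beta>0$ there is $c>0$ such that the following holds for all large $N$. There are a convex function in dimension $O(\log N)$ and a point with $\|x_0\|^2=O(\log N)$ whose run, for every schedule, satisfies*

$$
Q_{ij}\ge\frac c{T_i+\omega}\quad\text{whenever } |T_i-T_j|\ge\beta\omega.
$$

*Proof.* See Appendix C. ∎

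*Proof of Thm. 5.4.* Answer the queries with the sum of the run in Lemma 5.5 and the run in Lemma 5.6, the latter scaled by $\omega/\log N$. Each answer depends only on weights already chosen. Since $C\gamma\le c/\log^2N$ for large $N$, all $Q_{ij}$ of the sum are nonnegative.

By Lemma 3.1, one function in $\mathcal F_1$ gives all these answers, so the rule produces the same run on that function. We have $\|g_k\|\ge1-o(1)$ and $\|x_0\|^2=(\Gamma+9\varepsilon+o(1))N^3$. Choose $\varepsilon$ small, and scale the oracle to the given $L$ and $R$. ∎

## 6 Discussion

### 6.1 Summary of the worst-case bounds

Table 1 lists the best constants in $LR/N^{1.5}$ that GOGM can achieve.

| Choice of weights | Best asymptotic constant | Attained by |
|---|---|---|
| Fixed, independent of $N$ | $2\sqrt3\approx3.46$ | FGM, OGM-$a$ with $a=4$ |
| Fixed, depending on $N$ | $\sqrt6\approx2.45$ | OGM-OG |
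| Deterministic rule, given $N$ | $\sqrt6-\frac13\approx2.12$ | OGM-AS |
| Arbitrary, given $N$ and $f$ | between $\frac1{50}$ and $\sqrt6-\frac13$ | not determined |

*Table 1. Constants (as upper limits in $N$) for the smallest queried gradient norm, in unrestricted dimension.*

Thm. 4.1 is consistent with the computations in [7, Table 3]. For OGM-OG with $N=50$, the reported value of $1/\mathcal W_N$ is $160.0$, while $2\sqrt{S_N}\approx159.9$.

### 6.2 Scope of the results

The lower bounds concern GOGM and its query points. They do not cover restarts, line searches or other output points. They do show that no choice of GOGM weights can reach the rate $O(1/N^2)$ of [9, 13].

The constants $26$ and $50$ are not optimized, and for FGM alone Du's result [3] is more precise than Thm. 4.1. The error term in the proof of Thm. 5.3 decays only like $1/\log N$, so we claim no advantage for OGM-AS at moderate $N$.

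## 7 Conclusion

The Kim–Fessler bound gives the reciprocal worst case of every fixed GOGM schedule up to an additive $O(N)$ term. Hence OGM-OG is asymptotically the best fixed member of the family. Deterministic adaptive weights lower its constant by exactly $\frac13$, and no weights improve the exponent $1.5$. The sharp constants for randomized rules, and for deterministic rules in a fixed dimension, remain open.

## Appendix A. Proof of Thm. 4.1

We construct a run with all $\|g_k\|\ge1$ and $\|x_0\|\le2\sqrt{S_N}+26n$. The indices are divided into blocks, each with its own unit gradient. The energy for each block is supplied by a separate coordinate, which reaches its minimum just as the block begins.

**Step 1: Blocks.** For an interval of indices, let $\tau$ and $\sigma$ be as in (3.2). Start with $j=N$. Take the largest $i\le j$ such that $T_{i-1}\ge8n$ and $[i,j]$ has $\tau^2\ge\sigma$. Declare $[i,j]$ a block, and repeat with $j=i-1$. Stop when no such $i$ exists, and call the last value $j_0$.

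We have $T_{j_0}<13n$. Indeed, suppose $T_{j_0}\ge8n$, and let $l$ be the first index with $T_l\ge8n$. Then $T_l\le9n$. By the stopping condition, $\tau=T_{j_0}-T_l$ satisfies $\tau^2\le n(9n+\tau)$, so $\tau<4n$.

By (3.3), the scalar run on $(y)_+$ from $14n$ thus has $g_k=1$ for $k\le j_0$. We add this run at the end, at a cost of $196n^2$ in $\|x_0\|^2$.

Number the blocks $b=1,\dots,M$ from left to right, and note that $M\le N$. We omit the subscript $b$ when it is clear. A block $[i,j]$ has $\tau>0$. For it, put

$$
A=T_{i-1},\quad A'=T_j,\quad\rho=A'/A,\quad v=\tau+\sigma/\tau,\quad v'=\tau-\sigma/\tau\ge0.
$$

By the choice of $i$, every proper final segment of the block has sums $\tau_+,\sigma_+$ with

$$
\tau_+^2\le\sigma_+. \tag{A.1}
$$

Hence $(\tau-t_i)^2\le\sigma$. With $K=n+\sqrt{S_N}$, this gives $\tau\le K$ and $v'\le2t_i\le2\sqrt{A'}$. It also gives $\tau\le2\sqrt{nA'}$, which together with $A\ge8n$ implies $\rho\le2$.

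**Step 2: Vectors.** Set $P'_0=0$ and

$$
P'_b=4K\sqrt{A'},\qquad P_b=v^2+\rho^2(P_b'-v'^2),\qquad\nu_b=\sqrt{P_b-P'_{b-1}}.
$$

Since $v+v'=2\tau$ and $v^2-v'^2=4\sigma$, we have

$$
P'_b\ge v'^2+vv',\qquad0\le P_b-P'_b-4\sigma\le(\rho^2-1)P'_b. \tag{A.2}
$$

In particular, $P_b\ge v^2$ and $\nu_b^2\ge4\sigma$.

Take orthonormal vectors $u_1,e_1,\dots,u_M,e_M$. Starting from $p'_0=c_1=0$, define

$$
p_b=p'_{b-1}+\nu_bu_b,\qquad\tilde g_b=\frac v{P_b}p_b+\sqrt{1-\frac{v^2}{P_b}}\;e_b,\qquad d_b=p_b-v\tilde g_b,
$$

$$
p'_b=-v'\tilde g_b+d_b/\rho,\qquad c_{b+1}=c_b+(\tau/A')\,d_b.
$$

By induction, $\|p_b\|^2=P_b$, $\|\tilde g_b\|=1$, $d_b\perp\tilde g_b$ and $\|p'_b\|^2=P'_b$. By (A.2),

$$
\langle p'_b,p_b\rangle=-vv'+\rho(P'_b-v'^2)\ge0.
$$

Thus both $\tilde g_b$ and $p'_b$ lie in the half-plane $\Pi_b=\mathbb R_+p_b+\mathbb Re_b$.

**Step 3: The run.** Put $a_b=\nu_b/(2A-H_{i-1})$ and $r_b=a_bH_{i-1}$. Let $x_0=-\sum_br_bu_b$ and

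$$
\phi(y)=\sum_ba_b\big(-\langle u_b,y\rangle\big)_++\max\Big\{0,\ \max_b\langle\tilde g_b,y-c_b\rangle\Big\}.
$$

Prescribe $g_k$ to be the sum of $-a_lu_l$ over the blocks $l$ that begin after $k$, plus $\tilde g_b$ if $k$ lies in block $b$. These terms are orthogonal, so $\|g_k\|\ge1$ for $k>j_0$.

Before block $b$, the $u_b$-coordinate of $y_k$ is $a_b(H_k-H_{i-1})$. It is nonpositive, because $H_k\le2n$ while $T_k<n$, and

$$
H_k-H_{k-1}=1+\frac{t_k}{T_k}(2T_{k-1}-H_{k-1})>0\quad\text{once }T_{k-1}\ge n.
$$

At $k=i-1$, this coordinate of $y_k$ is $0$ and that of $z_k$ is $\nu_b$.

Write $y_k=w_k+w_k^-$, where $w_k^-$ collects these nonpositive coordinates for the blocks that begin after $k$. Then $w_k=0$ for $k\le j_0$.

For $k$ in block $b$, let $(\tau_-,\sigma_-)$ and $(\tau_+,\sigma_+)$ be the sums over $[i,k]$ and $[k+1,j]$. Apart from the coordinates of later blocks, induction and (3.2) show that the block starts at $(y,z)=(c_b,c_b+p_b)$ and ends at $(c_{b+1},c_{b+1}+p'_b)$. In between,

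$$
T_k(w_k-c_b)=\tau_-p_b-(\tau_-^2+\sigma_-)\tilde g_b,\qquad T_k(c_{b+1}-w_k)=\tau_+p'_b-(\sigma_+-\tau_+^2)\tilde g_b. \tag{A.3}
$$

**Step 4: The prescribed vectors are subgradients.** For $k$ in block $b$, (A.1) and (A.3) give

$$
T_k\langle\tilde g_b,w_k-c_b\rangle=\tau_-v-\tau_-^2-\sigma_-=\tau_+v'+\sigma_+-\tau_+^2\ge0. \tag{A.4}
$$

Together with $v^2\le P_b$, this shows that $w_k-c_b\in\Pi_b$. Since $\langle p'_b,\tilde g_b\rangle=-v'\le0$ and $\langle p_b',d_b\rangle\ge0$, we also have

$$
\langle p'_b,c_{b+1}-w_k\rangle\ge0,\qquad\langle p'_b,c_{b+1}-c_b\rangle\ge0. \tag{A.5}
$$

Let $\mathcal V_b=\operatorname{span}\{u_l,e_l:l\le b\}$. Let $\mathcal C_b$ be the convex cone of vectors whose projection on $\mathcal V_b$ lies in $\mathbb R_+p'_b$. Since $p_l'\in\Pi_l$, induction gives $\Pi_l\subset\mathcal C_b$ for all $l>b$. This has three consequences.

- If $k$ comes after block $b$, then $w_k-c_{b+1}\in\mathcal C_b$. As $c_{b+1}-c_b\perp\tilde g_b$, we get $\langle\tilde g_b,w_k-c_b\rangle\le0$.
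- If $k$ comes before block $b$, then $c_b-w_k$ is a sum of displacements of the kinds in (A.5), from blocks $l<b$. Each lies in $\mathcal V_l$, and $\tilde g_b\in\mathcal C_l$. So again $\langle\tilde g_b,w_k-c_b\rangle\le0$. Taking $k=0$ shows that $\phi(0)=0$.
- Since $\langle u_b,p_b\rangle=\nu_b\ge0$, each $u_b$ has a nonnegative inner product with every $\tilde g_l$ and every $w_k$.

By the last point, adding $w_k^-$ to $w_k$ raises none of the affine pieces $\langle\tilde g_b,\cdot-c_b\rangle$. It leaves the piece of the current block unchanged. So the maximum in $\phi(y_k)$ is attained by the current piece, or by $0$ if $k\le j_0$. Moreover, $\langle u_b,y_k\rangle$ is nonpositive before block $b$ and nonnegative from then on. Hence $g_k\in\partial\phi(y_k)$ for every $k$.

**Step 5: The initial distance.** Since $\rho\le2$, we have $(\rho^2-1)\sqrt{A'}\le12(\sqrt{A'}-\sqrt A)$. By (A.2) and telescoping, the nonnegative numbers $\nu_b^2-4\sigma$ sum to at most $52Kn$.

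Since $A\ge8n$,

$$
r_b^2\le\nu_b^2\Big(\frac{A+n}{A-n}\Big)^2\le\nu_b^2\Big(1+\frac{6n}A\Big).
$$

Also, $\sigma/A$ is at most twice the length of the block. Including the scalar run of Step 1, we obtain

$$
\|x_0\|^2\le4S_N+48n^2+104Kn+196n^2\le\big(2\sqrt{S_N}+26n\big)^2.\qquad∎
$$

## Appendix B. Proof of Lemma 5.5

Constants below may depend on $\varepsilon$, but not on $N$ or the schedule.

**Step 1: Starting the rotation.** Let $\mathcal E=\Gamma+9\varepsilon<1$, $s=\sqrt{\mathcal E}\,\omega/5$ and $\kappa=\varepsilon/3$. Use the run of Lemma 5.1 up to and including the first index $k_0$ with $T_{k_0}\ge8s$. For large $N$, that lemma gives $y_k\neq0$ and $\|g_k\|\ge1$ at these indices. If there is no such $k_0$, the proof is complete.

From now on, divide $z_k$ by $\omega$ and $Y_k$ by $\omega^2$, keeping the same symbols. Put

$$
\tau_k=t_k/\omega,\quad A_k=T_k/\omega,\quad q_k=T_k/\omega^2,\quad\varsigma_k=q_k-\tau_k^2,\quad\delta=n^{-1/2}.
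$$

Then

$$
Y_k=Y_{k-1}+\tau_kz_{k-1}-q_kg_k,\qquad z_k=z_{k-1}-2\tau_kg_k, \tag{B.1}
$$

with $\tau_k^2\le q_k\le\delta^2$ and $\sum_{j\le k}q_j\le\min\{1,\delta A_k\}$. Note that $\delta/\gamma\to0$. From (B.1),

$$
\|z_k\|^2-\|z_{k-1}\|^2=-4\langle g_k,Y_k-Y_{k-1}\rangle-4\varsigma_k\|g_k\|^2. \tag{B.2}
$$

For a state $(Y,z)$, write $r=\|Y\|$, $J=Y\wedge z$ and $e=\|z\|^2+4r$. For $k\le k_0$, Lemma 5.1 gives $e_k\le\mathcal E$. It also gives $J_k\ge c_0>0$ once $T_k\ge s/3$, and $r_k\ge cA_k$ throughout. Hence

$$
0\le\langle\hat Y_k,Y_k-Y_{k-1}\rangle-(r_k-r_{k-1})\le\frac{\|Y_k-Y_{k-1}\|^2}{2r_k}=O(q_k/A_k)=O(1/\omega).
$$

Moreover, $\|g_k-\hat Y_k\|\le\kappa$ and $\sum_{k\le k_0}\|Y_k-Y_{k-1}\|\le1.6+o(1)$. Summing (B.2) yields, for large $N$,

$$
\mathcal E-3\varepsilon\le e_{k_0}\le\mathcal E. \tag{B.3}
$$

**Step 2: The later answers.** Every state satisfies

$$
J\le\tfrac14\|z\|\,(e-\|z\|^2)\le\tfrac12(e/3)^{3/2}. \tag{B.4}
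$$

Let $D=\frac12(e/3)^{3/2}-J$. When $J>0$, this vanishes exactly on the *circular* states, those with $Y\perp z$ and $\|z\|^2=2r$.

Let $\mathcal K$ be the compact set of states with $e\le2$ and $J\ge\frac12\min\{c_0,\varepsilon^2/5\}$. On $\mathcal K$, the radius $r$ is bounded away from $0$. The flow

$$
Y'=z,\qquad z'=-2\hat Y \tag{B.5}
$$

preserves $e$ and $J$, and its polar angle satisfies $\theta'=J/r^2$.

Let $\theta_k\in\mathbb R$ be the polar angle of $Y_k$, lifted so that consecutive values are close. Divide the steps after $k_0$ into *stages*. A stage that starts from index $m$ ends at the first $k$ with $\theta_k\ge\theta_m+3$, and the next stage starts from there. In every stage we set $\phi_k=\langle g_k,y_k\rangle$.

If $D_m\le\varepsilon^3/8$, the stage is *free*, and we answer

$$
g_k=\frac{\hat Y_{k-1}+\hat Y_k}{1+\langle\hat Y_{k-1},\hat Y_k\rangle}.
$$

Then $\langle g_k,Y_{k-1}\rangle=r_{k-1}$ and $\langle g_k,Y_k\rangle=r_k$. So $g_k$ is a discrete gradient of the norm, in the sense of energy-preserving integrators [4].

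Otherwise the stage is *steered*. Let $r^\circ(\theta)$ be the radius along the solution of (B.5) that starts at state $m$. Fix a smooth nonzero function $\chi\ge0$ supported in $[1,2]$, and put

$$
U(\theta)=\chi(\theta-\theta_m)\,\frac{d}{d\theta}\,r^\circ(\theta)^3.
$$

We answer with the gradient of $r\,(1+\gamma U(\theta))$ at $Y_k$. The function $U$ and its first two derivatives are bounded uniformly over starting states in $\mathcal K$.

In both cases (B.1) is an implicit equation for $Y_k$. If state $k-1$ lies in $\mathcal K$, it has a unique solution near $Y_{k-1}$ by contraction, because $q_k\le\delta^2$. Moreover, $g_k=\hat Y_k+O(\gamma)$ and $\|Y_k-Y_{k-1}\|=O(\tau_k+q_k)$.

We show by induction that all states from $k_0$ on lie in $\mathcal K$. Assume this for the indices before $k$. The estimates of Steps 3 and 4 then hold up to and including $k$.

**Step 3: Estimates within a stage.** By (B.1),

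$$
r_{j-1}r_j\sin(\theta_j-\theta_{j-1})=\tau_jJ_{j-1}+O(\gamma q_j). \tag{B.6}
$$

Summing gives, for $i<j$,

$$
c(A_j-A_i)-C\gamma\le\theta_j-\theta_i\le C(A_j-A_i)+C\gamma. \tag{B.7}
$$

Thus $A$ increases by $O(1)$ during a stage, and $\sum\tau_j^2=O(\delta)$ over a stage.

Next apply (5.1), using $g_j\wedge z_{j-1}=J_{j-1}/r_{j-1}+O(\gamma)$. In a free step, (B.6) gives $-2\tau_jY_j\wedge g_j=\tau_j^2J_{j-1}/r_{j-1}+O(\gamma q_j)$. In a steered step, $Y_j\wedge g_j=\gamma r_jU'(\theta_j)$. Therefore

$$
J_j-J_{j-1}=-\varsigma_j\frac{J_{j-1}}{r_{j-1}}+O(\gamma q_j)+\begin{cases}0,&\text{free},\\-2\gamma\tau_jr_jU'(\theta_j)+O(\tau_j^2),&\text{steered}.\end{cases} \tag{B.8}
$$

Let $\tilde e_j=\|z_j\|^2+4\langle g_j,Y_j\rangle=e_j+O(\gamma)$. By (B.2),

$$
\tilde e_j-\tilde e_{j-1}=-4\varsigma_j\|g_j\|^2-4\langle g_{j-1}-g_j,Y_{j-1}\rangle. \tag{B.9}
$$

At the start $m$ of each stage, $\langle g_m,Y_m\rangle=r_m$. So the last term of (B.9) is zero in a free step. In a steered step it is $O(\tau_j^2+q_j^2)$, by homogeneity and Taylor's theorem. This is $O(\delta)$ per stage.

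**Step 4: There are few steered stages.** Call $-2\gamma\sum\tau_jr_jU'(\theta_j)$ the *gain* of a steered stage. All its partial sums are $O(\gamma)$. Along (B.5), integration by parts gives

$$
-2\int r^\circ U'\,dA=-\frac2J\int(r^\circ)^3U'\,d\theta=\frac2J\int\chi(\theta-\theta_m)\Big(\frac{d(r^\circ)^3}{d\theta}\Big)^2d\theta. \tag{B.10}
$$

If $r^\circ$ is constant on an interval, then $r''=J^2/r^3-2=0$ there, so the orbit is circular and $D=0$. By continuity and compactness, (B.10) is therefore at least some $2c_*>0$ on $\mathcal K\cap\{D\ge\varepsilon^3/8\}$.

The recursion (B.1) is Euler's scheme for (B.5), with steps $\tau_j\le\delta$ and perturbations $O(q_j+\gamma\tau_j)$. Consider a completed steered stage with $\sum q_j\le q_*$. By the discrete Gronwall inequality, it stays within $O(\gamma+q_*)$ of the flow. Its gain divided by $\gamma$ is then within $O(\gamma+q_*)$ of (B.10). Fix $q_*>0$ so small that such a gain is at least $c_*\gamma$ for large $N$.

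At most $1/q_*$ stages have $\sum q_j>q_*$, and at most one is incomplete. Let $M$ be the number of steered stages so far. Summing (B.8) gives

$$
J_k-J_{k_0}\ge(c_*\gamma-C\delta)M-O(1).
$$

Since $J$ is bounded, $M=O(1/\gamma)$, and so $M\delta=o(1)$. For any stage start $m$ and $m\le l\le k$, (B.8) and (B.9) now give

$$
J_l\ge J_m-\sum_{j=m+1}^l\varsigma_j\|z_{j-1}\|-o(1),\qquad e_l=e_m-4\sum_{j=m+1}^l\varsigma_j+o(1). \tag{B.11}
$$

**Step 5: The state stays in $\mathcal K$.** By (B.3) and (B.11), $e_k\le\mathcal E+o(1)$. If no free stage has begun, then $A_k=O(1/\gamma)$ and $\sum_{j\le k}q_j=o(1)$. In that case $J_k\ge c_0-o(1)$, as required.

Otherwise let $m<k$ be the start of the latest free stage, so that $A_k-A_m=O(1/\gamma)$. Put

$$
v=\sqrt{e_m/3},\qquad V=v+\varepsilon,\qquad F_l=J_l-\tfrac14V(e_l-V^2).
$$

Then $F_m=\frac14\varepsilon^2(V+2v)-D_m\ge\varepsilon^3/8$. The function $x(e_m-x^2)$ decreases for $x\ge v$, so (B.4) gives $\|z_m\|<V$.

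As long as $\|z_j\|\le V$ for $m\le j<l$, (B.11) gives $F_l\ge F_m-o(1)$. At a first index with $\|z_l\|\ge V$ we would have $\|z_l\|=V+O(\delta)$, and (B.4) would give $F_l\le O(\delta)$. This is a contradiction. Hence no such index exists, and $F_k>0$.

By (B.3), (B.11) and Lemma 4.2,

$$
e_m-6(N-m)q_m\ge\mathcal E-3\varepsilon-\Gamma-o(1)=6\varepsilon-o(1).
$$

Also, $\sum_{j=m+1}^kq_j\le(N-m)q_m+\delta(A_k-A_m)$ and $V^2\le e_m/3+3\varepsilon$. Therefore

$$
e_k-V^2\ge\tfrac23\big(e_m-6(N-m)q_m\big)-3\varepsilon-o(1)\ge\varepsilon-o(1).
$$

Now $F_k>0$ and $V\ge\varepsilon$ give $J_k\ge\varepsilon^2/5$. This completes the induction and proves property 1.

**Step 6: The interpolation conditions.** For $k>k_0$, the bounds $e_k\le\mathcal E+o(1)$ and $T_k\ge8s$ give $\|y_k\|<2s$. So the convex term $\kappa(y^{(1)}-2s)_+$ vanishes near these points. Its contribution to every $Q_{ij}$ is nonnegative, and we remove it from the values and gradients.

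What remains has $g_k=\hat y_k$ for $k\le k_0$, and $\phi_k=\langle g_k,y_k\rangle\ge0$ for all $k$. Hence

$$
Q_{*k}=0,\qquad Q_{k*}\ge0,\qquad Q_{ij}=\langle g_i-g_j,y_i\rangle\ge-C\gamma\|y_i\|.
$$

Since $\|y_i\|=O(\omega^2/(T_i+\omega))$, property 3 follows.

For property 2, let $|A_i-A_j|<\beta$. The case $i,j\le k_0$ is clear. Otherwise, for small $\beta$, both $T_i$ and $T_j$ are at least $4s$. The estimate (B.7) holds on this whole range, so $|\theta_i-\theta_j|\le\pi$ for small $\beta$.

If $g_k$ is a nonnegative combination of $\hat Y_{k-1}$ and $\hat Y_k$, then taking the wedge product of (B.1) with $Y_{k-1}$ gives $\theta_k\ge\theta_{k-1}$. So the angle can decrease only in a steered step that ends in the support of $U$. In particular, different stages occupy nonoverlapping intervals of angles. Define $h:\mathbb R\to\mathbb R$ as follows:

- $h=1+\gamma U$ on the support of each $U$;
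- $h(\theta)=\langle g_k,(\cos\theta,\sin\theta)\rangle$ on $[\theta_{k-1},\theta_k]$ for each free step;
- $h=1$ elsewhere.

This function is continuous, and $h''+h\ge0$ on each piece for large $N$. At each junction, its left derivative is nonpositive and its right derivative is nonnegative. Thus $h''+h$ is a nonnegative measure.

The function $w(\theta)=h(\theta)-\langle g_j,(\cos\theta,\sin\theta)\rangle$ satisfies $w(\theta_j)=0$ and $w'(\theta_j^-)\le0\le w'(\theta_j^+)$. For $\theta_j\le\theta\le\theta_j+\pi$,

$$
w(\theta)=w'(\theta_j^+)\sin(\theta-\theta_j)+\int_{(\theta_j,\theta)}\sin(\theta-u)\,(h''+h)(du)\ge0.
$$

The same argument applies to the left of $\theta_j$. Hence $Q_{ij}=\|y_i\|\,w(\theta_i)\ge0$. ∎

## Appendix C. Proof of Lemma 5.6

Constants may depend on $\beta$. Take the sum of the following runs, each scaled by $1/s$:

- the run of Lemma 5.1 with $\kappa=1$, for each $s=10\omega\,2^l\le n^3$ with $l=0,1,\dots$;
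- the scalar run on $(y)_+$ from $x_0=s$, for each $s$ in a geometric grid on $[\beta\omega/4,\,n^2]$ whose ratio is a constant sufficiently close to $1$.

There are $O(\log N)$ summands, each with squared initial norm at most $25$. Each has all $Q_{ij}\ge0$. So, given $\Delta=|T_i-T_j|\ge\beta\omega$, it suffices to find one summand with the required bound.

**Planar summands.** Consider one before scaling. Once $T_k\ge4s$, Lemma 5.1 gives $J_k\asymp s^3$, $\|Y_k\|\asymp s^2$ and $g_k=\hat Y_k$. Then $Y_{k+1}$ is a positive multiple of $Y_k+t_{k+1}z_k$. For large $N$, it therefore turns by an angle between $c_1t_{k+1}/s$ and $C_1t_{k+1}/s$.

Choose the smallest listed $s\ge C_1\Delta$, so that $s\le C_2\Delta$. If $\min\{T_i,T_j\}\ge4s$, the angle $\alpha$ between $Y_i$ and $Y_j$ lies in $[c_1/C_2,1]$. After scaling,

$$
T_iQ_{ij}=s^{-2}\|Y_i\|(1-\cos\alpha)\ge c.
$$

**Scalar summands.** In the remaining case, $T_i\le(4C_2+1)\Delta$. Then $\Delta'=\min\{\Delta,\max\{T_i,\beta\omega\}\}$ satisfies $\Delta'\ge\beta\omega$ and $\Delta'\asymp T_i+\omega$. Choose a grid point $s$ between $T_i$ and $T_j$ whose distance from $T_i$ lies in $[\Delta'/3,2\Delta'/3]$. Then $s\asymp\Delta'$.

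In this run, before scaling, $0\le g_k\le1$, so $y_k\ge s-T_k-n$ by (3.3). Let $l$ be the first index with $y_l\le0$. Before it, $g_k=1$ and $y_k\le s-T_k$. Hence $l$ exists, $|T_l-s|\le n$, and $z_l\le s-2T_{l-1}\le-s/2$. Since $z_k$ is nonincreasing, (3.1) gives

$$
Y_k\le-\tfrac s2(T_k-T_l),\qquad k\ge l.
$$

As $n=o(\Delta')$, it follows that $y_i$ and $y_j$ have opposite signs and that $|y_i|\ge cs$. For the function $(y)_+$, opposite signs give $Q_{ij}=|y_i|$. After scaling, $Q_{ij}\ge c/s\ge c'/(T_i+\omega)$. ∎
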